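# Sparse Ports Suffice: Size-Independent Safety for Linear Port-Hamiltonian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy spread evenly over a passive network can later concentrate in one element. With $N$ scalar states, the energy balance limits the resulting overshoot only by a factor $\sqrt N$. We ask how many control ports are needed to remove the dependence on $N$. For every linear port-Hamiltonian network, on any graph and with or without dissipation, we prove that some set of at most $\varepsilon N$ ports limits the overshoot at every node, for all time, to $O(\varepsilon^{-1}\sqrt{\ln(e/\varepsilon)})$. A concave, continuously differentiable control barrier function (CBF) certifies this bound under bounded inputs. This is an existence result: the placement depends on the model, and the barrier uses the full state. The guarantee extends to uniformly damped nonlinear networks at small amplitudes. In contrast, a bounded-degree graph family has such a guarantee for all state-dependent interconnections exactly when it is hyperfinite, that is, when sparse ports can cut it into bounded pieces. Two LC networks show that the dependence on $\varepsilon$ is optimal up to the square root of the logarithm.

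## I. Introduction

In a large physical network, every element has a rating, while few elements carry an actuator. A safety filter [2] must therefore protect nodes that it cannot act on. Passivity alone gives little protection, because the energy of many elements may collect in one of them.

Existing approaches include energy-based barriers, cluster decoupling, and actuator selection. Leung and Paré [1] extend energy-aware barriers [3] to port-Hamiltonian networks. Their bounded-input feasibility theorem assumes *port insulation*: every neighbor of the constrained nodes carries a port. To protect all nodes in this way, one must cut the network into clusters along ports, as in the decoupled control strategy of [4]. On an expander graph, small clusters require a fraction of ports bounded away from zero. Actuator selection and scheduling [4]–[6] bound Gramian measures of control effort and do not constrain the state along the way. Scalable input-to-state stability [7] does give node-wise bounds independent of network size, but its sufficient conditions require local stability to dominate the coupling.

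We show that insulation is unnecessary for linear port-Hamiltonian networks. Any positive density of suitably placed ports gives a size-independent bound, with no assumption on the graph, the damping, or controllability (Theorem 1). To our knowledge, no such bound was previously known. The bound has a CBF certificate under bounded inputs (Theorem 2), which persists at small amplitudes for uniformly damped nonlinear networks (Corollary 1). For state-dependent interconnections on bounded-degree graphs, insulation is necessary in the worst case (Theorem 3). The dependence on the density in Theorem 1 is nearly optimal (Theorem 4).

The proof first uses the power balance to protect each single state with a few ports chosen for that state. A counting argument and the Sauer–Shelah lemma [8], [9] then produce one port set for all states. Using that lemma to find cubes in projections of convex sets is classical; see Szarek and Talagrand [10]. Repeatedly halving a support while doubling its weights comes from zonotope sparsification [11], [12]. The use of norms with controlled invariant unit balls is standard [13].

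### Notation

The Euclidean norm is $|\cdot|$. The maximum norm and its induced matrix norm are $\|\cdot\|_\infty$. The node set is $\mathcal V=\{1,\dots,N\}$ and $Z=[-1,1]^N$. For $\mathcal W\subseteq\mathcal V$, the set $Z_{\mathcal W}$ consists of the vectors in $Z$ that vanish outside $\mathcal W$. Sums of sets are Minkowski sums, and $s^+=\max(0,s)$.

## II. Problem Formulation

*System dynamics.* Consider a composite port-Hamiltonian system in energy coordinates,
$$
\dot x=A(x)\nabla H(x)+u,\qquad H(x)=\tfrac12|x|^2,\qquad u_i=0\ \text{ for } i\notin\mathcal P. \tag{1}
$$
As in [1], the drift matrix $A=J-R+Q$ is smooth, with $J,Q$ skew-symmetric and $R\succeq0$. Thus $A+A^\top\preceq0$. The set $\mathcal P\subseteq\mathcal V$ contains the *port nodes*, and any node may be chosen as a port. The *influence graph* joins distinct nodes $i,j$ when $A_{ij}$ or $A_{ji}$ is not identically zero.

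The network is *linear* if $A$ is constant. We then fix a number $a>0$ with $\|A\|_\infty\le a$. For bounded degrees and bounded entries, $a$ does not depend on $N$. A subsystem with several states and positive definite quadratic storage fits (1) after a local change of coordinates, with one node per coordinate.

*Allowable set.* The network starts in the operating set $\rho Z$, where $\rho>0$, and must remain in the allowable set $M\rho Z$. We say that $\mathcal P$ *protects $\rho Z$ with headroom $M$* if every initial state in $\rho Z$ admits a locally integrable input that keeps the state in $M\rho Z$ for all $t\ge0$. For linear networks we take $\rho=1$.

The zero input gives headroom $\sqrt N$. No centered ellipsoid certifies less, however many ports are used. Indeed, if $\{x:x^\top Xx\le1\}\supseteq Z$, then averaging over the vertices of $Z$ gives $\operatorname{tr}X\le1$, so some $X_{ii}\le1/N$.

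We address three problems.

- **(P1)** Bound the headroom achievable with $\varepsilon N$ ports, uniformly in $N$.
- **(P2)** Certify this headroom by a CBF that is feasible under bounded inputs.
- **(P3)** Determine when port insulation is necessary.

## III. Main Results

We first place the ports, then construct the barrier, and finally examine the role of insulation.

### A. Sparse Port Placement

Throughout this subsection, the network is linear.

#### 1) The Safety Norm

**Definition 1 (Safety norm).** Let $\|x_0\|_{\mathcal P}$ be the least $M$ for which some measurable input supported on $\mathcal P$, and its trajectory from $x_0$, satisfy
$$
\|x(t)\|_\infty\le M,\qquad \|u(t)\|_\infty\le 2aM\qquad\text{for all }t\ge0. \tag{2}
$$
The *bounded-input headroom* of $\mathcal P$ is $M(\mathcal P)=\max_{x\in Z}\|x\|_{\mathcal P}$.

The input bound in (2) is twice the bound $aM$ on the drift at a node. The least $M$ exists, because a minimizing sequence of inputs has a weak-$*$ convergent subsequence, whose trajectories converge pointwise. By superposition, $\|\cdot\|_{\mathcal P}$ is a norm. It satisfies
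$$
\|x\|_\infty\le\|x\|_{\mathcal P}\le\|x\|_{\mathcal P'}\le|x|\qquad\text{whenever }\mathcal P'\subseteq\mathcal P. \tag{3}
$$

**Example 1 (Cubic LC network).** Take a bipartite graph in which every node has degree three. Place unit capacitors on one side and unit inductors on the other, coupled through ideal transformers. For a capacitor $i$ adjacent to an inductor $j$, set $A_{ij}=1$ and $A_{ji}=-1$. All other entries vanish. This network is lossless and has $a=3$. Section IV shows that, without ports, its headroom grows without bound with the girth of the graph.

#### 2) From One State to All States

Passivity enters the placement argument through the following lemma.

**Lemma 1 (Ports for one state).** *Let $M>\|x_0\|_\infty$. There is a set $\mathcal R\subseteq\mathcal V$ such that*
$$
\|x_0\|_{\mathcal R}\le M,\qquad |\mathcal R|\le\frac{9|x_0|^2}{4M^2}.
$$

*Proof.* Start with zero input. At the first time $\tau_i$ when $|x_i|=M$, connect the damper $u_i=-2ax_i$ and leave it connected. There are at most $N$ switching times, so the trajectory exists for all time. Let $\mathcal R$ be the set of nodes that are ever connected.

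Suppose that $\|x\|_\infty\le M$ and $|x_i|=M$ at some time. Then node $i$ is connected, and the right derivative of $|x_i|$ is at most $aM-2aM<0$. The trajectory therefore never leaves $MZ$, and (2) holds with an input supported on $\mathcal R$.

It follows that $|\dot x_i|\le3aM$. For $i\in\mathcal R$ and $0\le s\le1/(3a)$, we thus have $|x_i(\tau_i+s)|\ge M(1-3as)$. The damper at $i$ absorbs energy at least
$$
2aM^2\int_0^{1/(3a)}(1-3as)^2\,ds=\tfrac29M^2.
$$
Since $\dot H\le x^\top u$, all dampers together absorb at most $\frac12|x_0|^2$. Hence $\frac29M^2|\mathcal R|\le\frac12|x_0|^2$. ∎

The set $\mathcal R$ depends on $x_0$. However, there are few small sets, so many initial states must share one.

A nonempty family $\mathcal F\subseteq\{\pm1\}^{\mathcal W}$ *shatters* $\mathcal I\subseteq\mathcal W$ if every sign vector on $\mathcal I$ is the restriction of a member of $\mathcal F$. The Sauer–Shelah lemma [8], [9] states that, if the largest shattered set has size $d$, then
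$$
|\mathcal F|\le\sum_{i\le d}\binom{|\mathcal W|}{i}. \tag{4}
$$

**Lemma 2 (Support halving).** *Let $\mathcal W\subseteq\mathcal V$, and let $n,k$ be real numbers with $|\mathcal W|\le n$ and $0<k\le\min(n,N)$. Put $\eta=k\ln(eN/k)$. There are sets $\mathcal R\subseteq\mathcal V$ and $\mathcal W'\subseteq\mathcal W$ with*
$$
|\mathcal R|\le k,\qquad|\mathcal W'|\le\frac n2\Bigl(1+\sqrt{2\eta/n}\Bigr),
$$
*such that every $x\in Z_{\mathcal W}$ can be written as*
$$
x=c+2x',\qquad\|c\|_{\mathcal R}\le\tfrac32\sqrt{n/k},\qquad x'\in Z_{\mathcal W'}.
$$

*Proof.* We may assume $w:=|\mathcal W|\ge1$. Put $M=\frac32\sqrt{n/k}>1$, and extend sign vectors on $\mathcal W$ by zero. By Lemma 1, each $\sigma\in\{\pm1\}^{\mathcal W}$ has a set $\mathcal R(\sigma)$ of size at most $k$ with $\|\sigma\|_{\mathcal R(\sigma)}\le M$. The number of possible sets is
$$
\sum_{i\le k}\binom Ni\le\Bigl(\frac Nk\Bigr)^k\Bigl(1+\frac kN\Bigr)^N\le e^{\eta}.
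$$
Hence some set $\mathcal R$ is shared by a family $\mathcal F$ of at least $2^we^{-\eta}$ sign vectors.

Let $\mathcal I$ be a largest set shattered by $\mathcal F$, and write $|\mathcal I|=w/2-s$. If $s>0$, then (4) and Hoeffding's bound on the binomial tail give
$$
2^we^{-\eta}\le|\mathcal F|\le2^we^{-2s^2/w}.
$$
In every case, therefore, $s\le\sqrt{w\eta/2}$. Since $w\le n$, the set $\mathcal W'=\mathcal W\setminus\mathcal I$ has the stated size.

Let $x\in Z_{\mathcal W}$. Because $\mathcal I$ is shattered, some $c\in\operatorname{conv}\mathcal F$ agrees with $x$ on $\mathcal I$. Convexity of the norm gives $\|c\|_{\mathcal R}\le M$. Both $x$ and $c$ lie in $Z_{\mathcal W}$, so $x'=(x-c)/2$ lies in $Z_{\mathcal W'}$. ∎

After repeated halving, the remainder has a small support, on which we place ports. An impulse would remove this remainder at once. The next lemma shows that a bounded input also suffices.

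**Lemma 3 (Bounded-input realization).** *Let $\lambda\ge1$. Suppose that every $x\in Z$ can be written as $x=c+w$ with $\|c\|_{\mathcal P}\le\lambda$ and $w\in\lambda Z_{\mathcal P}$. Then $M(\mathcal P)\le2\lambda$.*

*Proof.* See Appendix A. ∎

#### 3) Headroom from Port Density

**Theorem 1 (Size-independent headroom).** *For every linear network (1) and every $\varepsilon\in(0,1]$, there is a port set $\mathcal P$ with $|\mathcal P|\le\varepsilon N$ and*
$$
M(\mathcal P)\le M_\varepsilon:=\frac{1800}{\varepsilon}\sqrt{\ln\frac e\varepsilon}.
$$

*Proof.* Let $L=\lceil\log_2(3/\varepsilon)\rceil\ge2$ and $\mu=2^{-L}N$. For $j=1,\dots,L$, put
$$
k_j=\frac{2^{-j/2}\mu}{64L},\qquad\beta_j=0.4\cdot2^{-3j/4}.
$$
Define $n_L=N$ and $n_{j-1}=(1+\beta_j)n_j/2$. Since $\sum_j\beta_j<0.59<\ln2$, we have
$$
2^j\mu\le n_j\le2^{j+1}\mu\qquad(0\le j\le L). \tag{5}
$$
In particular, $k_j\le\min(n_j,N)$. Because $L\ge2$,
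$$
\ln(eN/k_j)\le\ln\bigl(64eL\,2^{3L/2}\bigr)\le5L.
$$
Thus $\eta_j=k_j\ln(eN/k_j)$ satisfies
$$
\sqrt{2\eta_j/n_j}\le\sqrt{10/64}\;2^{-3j/4}\le\beta_j. \tag{6}
$$

Start from $\mathcal W_L=\mathcal V$. For $j=L,\dots,1$, apply Lemma 2 to $\mathcal W_j$ with parameters $n_j,k_j$, and call the resulting sets $\mathcal R_j$ and $\mathcal W_{j-1}$. By (6), $|\mathcal W_{j-1}|\le n_{j-1}$, so each step meets the hypothesis of the next. Set
$$
\mathcal P=\mathcal W_0\cup\mathcal R_1\cup\dots\cup\mathcal R_L.
$$
Then $|\mathcal P|\le2\mu+\sum_jk_j\le3\mu\le\varepsilon N$.

Composing the $L$ decompositions expresses any $x\in Z$ as
$$
x=\sum_{j=1}^L2^{L-j}c_j+2^Lx',\qquad x'\in Z_{\mathcal W_0}\subseteq Z_{\mathcal P}.
$$
By (3) and (5),
$$
\|c_j\|_{\mathcal P}\le\tfrac32\sqrt{n_j/k_j}\le17\sqrt L\;2^{3j/4}.
$$
Consequently,
$$
\Bigl\|\sum_{j=1}^L2^{L-j}c_j\Bigr\|_{\mathcal P}\le17\sqrt L\;2^L\sum_{j\ge1}2^{-j/4}\le90\sqrt L\;2^L.
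$$
Lemma 3 gives $M(\mathcal P)\le180\sqrt L\,2^L$. The theorem follows from $2^L\le6/\varepsilon$ and $L\le2.6\ln(e/\varepsilon)$. ∎

We have not optimized the constant. The proof does not supply an efficient way to find $\mathcal P$. Under uniform damping, however, ports placed without any knowledge of the model lose only a logarithmic factor.

**Proposition 1 (Random placement).** *Suppose that $A$ is constant and $A+A^\top\preceq-2\kappa I$ with $\kappa>0$. If each node is made a port independently with probability $\varepsilon\in(0,1]$, then*
$$
\mathbb E\,M(\mathcal P)\le\frac{25}{\varepsilon}\sqrt{\ln\frac{2Na}{\kappa}}.
$$

*Proof.* See Appendix B. ∎

### B. Barrier Synthesis

The unit ball of the safety norm may have corners. We obtain a differentiable barrier by measuring the storage relative to the nearest point of that ball.

#### 1) Feasibility under Bounded Inputs

**Definition 2 (Relative-storage barrier).** For a linear network, a port set $\mathcal P$, and a number $M\ge M(\mathcal P)$, define
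$$
\mathcal K=\{z:\|z\|_{\mathcal P}\le M\},\qquad h(x)=\tfrac12-\min_{z\in\mathcal K}H(x-z).
$$
The safe set is $\mathcal S=\{h\ge0\}$, and the input set is $\mathcal U=2aMZ_{\mathcal P}$.

**Theorem 2 (CBF certificate).** *The barrier of Definition 2 has the following properties.*

*(i) Regularity. The function $h$ is concave and has a Lipschitz gradient, and $|\nabla h|=1$ on $\partial\mathcal S$.*

*(ii) Safe set. The set $\mathcal S$ is compact, and $Z\subseteq\mathcal S\subseteq(M+1)Z$.*

*(iii) Feasibility. For every $x\in\mathbb R^N$,*
$$
\max_{u\in\mathcal U}\nabla h(x)^\top(Ax+u)\ge0.
$$

*In particular, every linear network has such a barrier with $|\mathcal P|\le\varepsilon N$ and $M=M_\varepsilon$.*

*Proof.* (i) Let $z$ be the Euclidean projection of $x$ onto the compact convex set $\mathcal K$, and put $\nu=x-z$. Half the squared distance to $\mathcal K$ is convex and has the Lipschitz gradient $\nu$. Hence $h=\frac12(1-|\nu|^2)$ is concave and $\nabla h=-\nu$. On $\partial\mathcal S$ we have $|\nu|=1$.

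(ii) By (3) and the choice of $M$, we have $Z\subseteq\mathcal K\subseteq MZ$. The set $\mathcal S$ is the sum of $\mathcal K$ and the Euclidean unit ball.

(iii) The projection satisfies
$$
\nu^\top(z'-z)\le0\qquad\text{for all }z'\in\mathcal K. \tag{7}
$$
Take a trajectory $z(t)$ from $z$ that satisfies (2). Each of its tails also satisfies (2), so $z(t)\in\mathcal K$. Put $z'=z(t)$ in (7) and divide by $t$. Along some sequence $t\downarrow0$, the averages of the input over $[0,t]$ converge to a point $\bar u\in\mathcal U$. Therefore $\nu^\top(Az+\bar u)\le0$. Passivity gives $\nu^\top A\nu\le0$. Adding the two inequalities yields $\nu^\top(Ax+\bar u)\le0$.

The last statement follows from Theorem 1. ∎

For any class-$\mathcal K$ function $\alpha$, the filter constraint $\dot h\ge-\alpha(h^+)$ is thus feasible everywhere. An absolutely continuous trajectory that obeys it almost everywhere cannot leave $\mathcal S$, since $\dot h\ge0$ wherever $h<0$.

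Such trajectories exist. Consider the relay law $u_i\in-2aM\operatorname{Sgn}(\nu_i)$ for $i\in\mathcal P$, where $\operatorname{Sgn}(0)=[-1,1]$. It defines an upper semicontinuous differential inclusion with compact convex values and linear growth, which has global solutions. Every input it allows attains the maximum in (iii).

#### 2) Nonlinear Networks with Uniform Damping

Damping lets the same construction absorb disturbances and nonlinear terms. Consider
$$
\dot x=Ax+g(x)+u+d,\qquad A+A^\top\preceq-2\kappa I, \tag{8}
$$
where $A$ is constant, $\kappa>0$, and $\|A\|_\infty\le a$. Assume that $\|g(x)\|_\infty\le\ell\|x\|_\infty^2$ on $Z$ for some $\ell>0$.

This covers a port-Hamiltonian drift $A(x)\nabla H(x)$ with separable, possibly nonquadratic storage, provided that $\nabla H(0)=0$, $\nabla^2H(0)=I$, and $R(0)\succeq\kappa I$. The constants $a$ and $\ell$ are independent of $N$ if the degrees are bounded, each $A_{ij}$ depends only on $(x_i,x_j)$, and the entries and local storages are uniformly bounded in $C^1$ and $C^3$, respectively.

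**Corollary 1 (Size-independent local safety).** *For system (8) and $\varepsilon\in(0,1]$, let $\mathcal P,h,\mathcal S,\mathcal U$ be given by Theorems 1 and 2 for the matrix $A+\kappa I$, with $M=M_\varepsilon$. Suppose that*
$$
0<\rho\le\min\Bigl\{\frac1{M+1},\ \frac{\kappa}{2\ell(M+1)^2}\Bigr\}.
$$
*Then for every $x\in\rho\mathcal S$ there is $u\in\rho\,\mathcal U$ such that, for all $\|d\|_\infty\le\kappa\rho/2$,*
$$
\frac{d}{dt}h(x/\rho)\ge\kappa-2\kappa\,h(x/\rho).
$$
*Thus $h(x/\rho)$ is a robust CBF whose safe set lies between $\rho Z$ and $(M_\varepsilon+1)\rho Z$.*

*Proof.* See Appendix C. ∎

### C. Necessity of Port Insulation

We now allow state-dependent interconnections without damping. For a graph $\mathcal G$, let $s(\mathcal P)$ be the size of the largest component of $\mathcal G-\mathcal P$, with $s(\mathcal V)=1$. Let $\mathcal N^1(\mathcal P)$ consist of $\mathcal P$ and its neighbors.

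**Definition 3 (Hyperfinite family; cf. [14]).** A family of graphs is *hyperfinite* if, for every $\varepsilon>0$, there is $s_\varepsilon$ such that each member has a node set $\mathcal P$ with $|\mathcal P|\le\varepsilon N$ and $s(\mathcal P)\le s_\varepsilon$.

In the terms of [1], such a set port-insulates a collection of bounded clusters that covers all remaining nodes. Grids of fixed dimension are hyperfinite, while expanders are not.

**Theorem 3 (Insulation for nonlinear networks).** *Let $\mathcal G$ be a graph, $\mathcal P$ a port set, and $\rho>0$.*

*(i) Sufficiency. In every network (1) on $\mathcal G$, the set $\mathcal P$ protects $\rho Z$ with headroom $\sqrt{s(\mathcal P)}+1$, using bounded inputs.*

*(ii) Necessity. There is a smooth lossless network (1) on $\mathcal G$, independent of $\mathcal P$ and $\rho$, in which $\mathcal P$ protects $\rho Z$ with headroom $M$ only if $M\ge\sqrt{s(\mathcal N^1(\mathcal P))}$. Each entry $A_{ij}$ of this network depends only on $(x_i,x_j)$.*

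*(iii) Characterization. A bounded-degree family is hyperfinite if and only if, for every $\varepsilon>0$, there is $M$ such that every network (1) on a member of the family has a set of at most $\varepsilon N$ ports protecting $Z$ with headroom $M$.*

*Proof.* (i) Write $s=s(\mathcal P)$, and let $F>0$ bound $\|A(x)x\|_\infty$ on $(\sqrt s+1)\rho Z$. Drive the port states linearly to zero in time $\tau=\rho/(F\sqrt s)$, and then hold them there. Up to time $\tau$, every other state has magnitude at most $\rho(1+1/\sqrt s)$. After time $\tau$, the energy of each component of $\mathcal G-\mathcal P$ is nonincreasing. Hence $\|x\|_\infty\le(\sqrt s+1)\rho$ at all times. The inputs are bounded by $F+\rho/\tau=(1+\sqrt s)F$.

(ii) Let $\chi(y)=e^{-1/y}$ for $y>0$, and $\chi(y)=0$ otherwise. For adjacent nodes $i\sim j$, set
$$
A_{ij}=x_ix_j\bigl[\chi(x_i)\chi(x_j)(x_j^2-x_i^2)+\chi(-x_i)\chi(x_j)x_j^2-\chi(x_i)\chi(-x_j)x_i^2\bigr].
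$$
Set all other entries to zero. This matrix is smooth and skew-symmetric. At a node without a port, $\dot x_i$ equals $x_i$ times a continuous function of time. Such a node therefore keeps its sign, and stays at zero if it starts there.

Let $\mathcal T$ be a largest component of $\mathcal G-\mathcal N^1(\mathcal P)$. If there is none, the claim is trivial. Choose $o\in\mathcal T$ and put $\mathcal T'=\mathcal T\setminus\{o\}$. Start with $x_o=-\rho$, with $x_i=\rho$ on $\mathcal T'$, and with zero elsewhere.

The outside neighbors of $\mathcal T$ are not ports, so they stay at zero. Whatever the input, $\mathcal T$ then evolves autonomously and conserves its energy. Its equations are
$$
\dot x_o=x_o\chi(-x_o)\sum_{j\in\mathcal T',\,j\sim o}x_j^4\chi(x_j),\qquad\dot x_i=x_i\chi(x_i)\,b_i\quad(i\in\mathcal T'),
$$
where
$$
b_i=\sum_{j\in\mathcal T',\,j\sim i}x_j^2\chi(x_j)(x_j^2-x_i^2)-\mathbf 1_{i\sim o}\,x_o^2\chi(-x_o)\,x_i^2.
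$$

Within $\mathcal T'$, power flows from larger states to smaller ones, and node $o$ only receives power. For each $k$, the sum of the $k$ largest values of $x_i^2$ on $\mathcal T'$ is therefore nonincreasing, so the ordered values converge. Each $x_i$ is continuous and approaches a finite set, so it has a limit $x_i^*$. Also, $x_o$ decreases to a limit $x_o^*\le-\rho$.

The limit is an equilibrium. The equation for $x_o$ thus gives $x_j^*=0$ for every neighbor $j\in\mathcal T'$ of $o$. Suppose that $i,j\in\mathcal T'$ are adjacent, with $x_i^*=0$ and $x_j^*>0$. Then $b_i$ has a positive limit, so the positive function $x_i$ is eventually increasing. This contradicts $x_i^*=0$.

Since $\mathcal T$ is connected, $x_i^*=0$ throughout $\mathcal T'$. Energy conservation gives $|x_o(t)|\to\rho\sqrt{|\mathcal T|}$, as required.

(iii) Part (i) shows that hyperfinite families have the stated property. Conversely, let the degrees be at most $\Delta$. Apply the property, with density $\varepsilon/(\Delta+1)$, to the networks in (ii). The resulting sets satisfy $|\mathcal N^1(\mathcal P)|\le\varepsilon N$ and $s(\mathcal N^1(\mathcal P))\le M^2$. ∎

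Part (ii) holds at every amplitude $\rho$. The damping assumption in Corollary 1 therefore cannot be dropped.

## IV. Worst-Case LC Networks

We test the rate in Theorem 1 on two lossless linear networks. Both lower bounds hold even with unbounded inputs.

**Theorem 4 (Lower bounds).** *Suppose that a set of at most $\varepsilon N$ ports protects $Z$ with headroom $M$.*

*(i) In the network of Example 1, if the girth exceeds $2r+2$ for an integer $r\ge1$, then*
$$
M\ge\frac{1-\varepsilon}{4\varepsilon+6/r}.
$$

*(ii) Let $N=2n$ and $A=\begin{pmatrix}0&O\\-O^\top&0\end{pmatrix}$, where $O$ is orthogonal with entries $\pm n^{-1/2}$. If $\varepsilon\le1/32$, then*
$$
M\ge\frac1{28\varepsilon+3/\sqrt N}.
$$

*Proof.* (i) Choose a node $o$ and discard one of its three edges. The nonbacktracking walks from $o$ that begin with either remaining edge form a binary tree. By the girth assumption, its levels $0,\dots,r+1$ consist of distinct nodes.

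Let $\varepsilon_k$ be the fraction of ports on level $k$. Each node occurs on level $k$ for exactly $3\cdot2^k$ of the $3N$ choices, so the average of $\varepsilon_k$ is at most $\varepsilon$. Fix a choice with $\eta:=\sum_{k=1}^r\varepsilon_k\le\varepsilon r$.

Define signs by $\psi_o=1$ and $\psi_c=A_{vc}\psi_v$ for each child $c$ of $v$, and put $\xi_v=\psi_vx_v$. A node $v\notin\mathcal P$ on levels $1,\dots,r$, with children $c,c'$ and parent $p$, obeys
$$
\dot\xi_v=\xi_c+\xi_{c'}-\xi_p.
$$
Let $y_k$ be the average of $\xi_v$ over level $k$, and set
$$
Y=\sum_{k=1}^r2^{-k}\sum_{v\in\text{level }k,\ v\notin\mathcal P}\xi_v.
$$
Along a trajectory in $MZ$,
$$
\begin{aligned}
\dot Y&\ge\sum_{k=1}^r(2y_{k+1}-y_{k-1})-3M\eta\\
&=\sum_{k=1}^ry_k+(2y_{r+1}+y_r-2y_1-y_0)-3M\eta\\
&\ge Y-(6+4\eta)M.
\end{aligned}
$$
Start from $x_v=\psi_v$ on the tree, so that $Y(0)=r-\eta$. Since $Y$ stays bounded, we must have $r-\eta\le(6+4\eta)M$. The claim follows from $\eta\le\varepsilon r$.

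(ii) Let $m=|\mathcal P|\le n/16$. Let $\Pi$ be the coordinate projection onto $\mathcal P$, and put $D=I-\Pi$. Choose a node $i\notin\mathcal P$ in the first half, with coordinate vector $e_i$, and put $b=A^\top e_i$. The vector $b$ has entries $\pm n^{-1/2}$ on the second half and vanishes on the first. Since $A^2=-I$, the curve
$$
p(t)=e_i\sin t+b\cos t
$$
solves $\dot p=-A^\top p$. Both $|\Pi p|$ and $|\Pi A^\top p|$ are at most $\sqrt{m/n}$.

Take a trajectory in $MZ$ from $x(0)=\sqrt n\,b\in Z$. As $A$ is skew-symmetric and orthogonal,
$$
\frac d{dt}\tfrac12|Dx|^2=(Dx)^\top A\Pi x\le|Dx|\,M\sqrt m.
$$
Hence $|x(t)|\le\sqrt n+3M\sqrt m$ on $[0,\pi/2]$. On this interval,
$$
\Bigl|\frac d{dt}\,p^\top Dx\Bigr|=\bigl|p^\top A\Pi x-p^\top\Pi Ax\bigr|\le\sqrt m+\frac{4Mm}{\sqrt n}.
$$
The quantity $p^\top Dx$ is at least $\frac{15}{16}\sqrt n$ at time $0$, and it equals $x_i\le M$ at time $\pi/2$. Using $\sqrt m\le\sqrt n/4$, we obtain
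$$
\tfrac12\sqrt n\le\Bigl(\tfrac{15}{16}-\tfrac\pi8\Bigr)\sqrt n\le M\Bigl(1+\frac{7m}{\sqrt n}\Bigr).
$$
Substituting $n=N/2$ and $m\le\varepsilon N$ gives the claim. ∎

Cubic bipartite graphs of arbitrarily large girth exist, as bipartite double covers of the graphs in [15]. By (i), headroom of order $1/\varepsilon$ is needed even at degree three with unit parameters.

The matrix $O$ in (ii) exists whenever $n$ is a power of two. For these sizes and $\varepsilon\le1/32$, the best achievable headroom in the worst linear network is therefore $\min\{\sqrt N,1/\varepsilon\}$, up to absolute constants and a factor $\sqrt{\ln(e/\varepsilon)}$.

## V. Conclusion

Any positive density of suitably placed ports protects a linear port-Hamiltonian network with headroom independent of its size (Theorem 1). The guarantee has a CBF certificate under bounded inputs (Theorem 2), and it extends to uniformly damped nonlinear networks at small amplitudes (Corollary 1). For arbitrary state-dependent interconnections on bounded-degree graphs, a guarantee of this kind holds exactly when sparse port insulation is possible (Theorem 3).

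Three questions remain open. The upper and lower bounds differ by a factor $\sqrt{\ln(e/\varepsilon)}$. We do not know an efficient algorithm for the placement in Theorem 1. Finally, evaluating the barrier requires the full state and an infinite-horizon convex problem, and we do not know whether a distributed filter can give the same guarantee.

## Appendix

### A. Proof of Lemma 3 (Bounded-input realization)

Fix $x_0\in Z$ and let $y(t)=e^{(A-2aI)t}x_0$, so that $\|y(t)\|_\infty\le e^{-at}$. For $\sigma\in\{\pm1\}^N$, define the continuous nonnegative weights
$$
\theta_\sigma(t)=2ae^{-at}\prod_{i=1}^N\frac{1+\sigma_ie^{at}y_i(t)}2.
$$
They satisfy $\sum_\sigma\theta_\sigma=2ae^{-at}$ and $\sum_\sigma\theta_\sigma\sigma=2ay$.

Write $\sigma=c_\sigma+w_\sigma$ as in the hypothesis. Let $\xi_\sigma$ be a trajectory from $c_\sigma$, with input $v_\sigma$, that satisfies (2) with $M=\lambda$. Set
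$$
\begin{aligned}
x(t)&=y(t)+\sum_\sigma\int_0^t\theta_\sigma(s)\,\xi_\sigma(t-s)\,ds,\\
u(t)&=-\sum_\sigma\theta_\sigma(t)\,w_\sigma+\sum_\sigma\int_0^t\theta_\sigma(s)\,v_\sigma(t-s)\,ds.
\end{aligned}
$$
Then $x(0)=x_0$, and $u$ is supported on $\mathcal P$. Since $-2ay+\sum_\sigma\theta_\sigma c_\sigma=-\sum_\sigma\theta_\sigma w_\sigma$, differentiation gives $\dot x=Ax+u$. Finally,
$$
\begin{aligned}
\|x(t)\|_\infty&\le e^{-at}+2\lambda(1-e^{-at})\le2\lambda,\\
\|u(t)\|_\infty&\le2a\lambda e^{-at}+4a\lambda(1-e^{-at})\le4a\lambda.
\end{aligned}
$$
Thus (2) holds with $M=2\lambda$. ∎

### B. Proof of Proposition 1 (Random placement)

We use the standard symmetrization and contraction argument, as in [11]. Let $\delta_i$ indicate that $i\in\mathcal P$. Let $B$ be the unit ball of the norm $\|x\|_\emptyset=\sup_{t\ge0}\|e^{At}x\|_\infty$, and let $B^\circ$ be its polar. Define
$$
\Lambda=\max_{p\in B^\circ}\sum_i(1-\delta_i/\varepsilon)|p_i|\ge0.
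$$
Comparing support functions gives $Z\subseteq\Lambda B+\varepsilon^{-1}Z_{\mathcal P}$. By (3) and Lemma 3, $M(\mathcal P)\le2(\Lambda+\varepsilon^{-1})$.

Let $\sigma_i$ be independent uniform signs. The contraction inequality [16, Sec. 4.2] states that
$$
\mathbb E\sup_{p\in T}\sum_i\sigma_i\phi_i(p_i)\le\mathbb E\sup_{p\in T}\sum_i\sigma_ip_i
$$
for bounded $T\subset\mathbb R^N$ and $1$-Lipschitz functions $\phi_i$ vanishing at zero. Symmetrize with an independent copy of $\delta$, and then apply this inequality with $\phi_i(s)=\delta_i|s|$. This gives
$$
\mathbb E\Lambda\le\frac2\varepsilon\,\mathbb E\max_{p\in B^\circ}\sum_i\sigma_i\delta_i|p_i|\le\frac2\varepsilon\,\mathbb E\|\sigma\|_\emptyset.
$$

For $t\ge t_0:=(\ln N)/(2\kappa)$, damping gives $|e^{At}\sigma|\le1$. Also, $\|e^{At}\|_\infty\le e$ for $0\le t\le1/a$. Therefore
$$
\|\sigma\|_\emptyset\le e\max_{l=0,\dots,\lfloor at_0\rfloor}\|e^{Al/a}\sigma\|_\infty.
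$$
This maximum runs over the absolute values of $n\le N(1+at_0)$ random sign sums, each with a coefficient vector of length at most one. Its expectation is at most $\sqrt{2\ln(2n)}$.

Since $\kappa\le a$, we have $2n\le(2Na/\kappa)^2$. Hence
$$
\mathbb E\,M(\mathcal P)\le\frac2\varepsilon\Bigl(1+4e\sqrt{\ln(2Na/\kappa)}\Bigr)\le\frac{25}\varepsilon\sqrt{\ln(2Na/\kappa)}.\qquad∎
$$

### C. Proof of Corollary 1 (Size-independent local safety)

The matrix $A_\kappa=A+\kappa I$ satisfies $A_\kappa+A_\kappa^\top\preceq0$. Because $A_{ii}\le-\kappa$ for every $i$, it also satisfies $\|A_\kappa\|_\infty\le a$. Theorems 1 and 2 therefore apply to it.

Let $x\in\rho\mathcal S$ and $\xi=x/\rho$. Then $\|x\|_\infty\le(M+1)\rho\le1$, so $\|g(x)\|_\infty\le\kappa\rho/2$. It follows that
$$
w:=\frac{g(x)+d}{\kappa\rho}\in Z\subseteq\mathcal K,\qquad\dot\xi=A_\kappa\xi+\frac u\rho-\kappa(\xi-w).
$$
Let $z$ be the projection of $\xi$ onto $\mathcal K$, and put $\nu=\xi-z$. By Theorem 2(iii), some $u\in\rho\,\mathcal U$, independent of $d$, satisfies $\nu^\top(A_\kappa\xi+u/\rho)\le0$. Applying (7) with $z'=w$ gives
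$$
\dot h=-\nu^\top\dot\xi\ge\kappa|\nu|^2+\kappa\,\nu^\top(z-w)\ge\kappa|\nu|^2=\kappa-2\kappa h(\xi).
$$
The inclusions for the safe set follow from Theorem 2(ii). ∎
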